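# Optimal Elicitation of Read-Once Preferences with Value Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auctioneer or shopping agent often has to discover a person's preferences by asking what various bundles are worth to her. Zinkevich, Blum and Sandholm showed that $O(n^2)$ such value queries suffice when the valuation of $n$ items is a read-once formula over SUM, MAX and ALL gates. We reduce this to $O(n\log n)$, and to $O(m\log n)$ when only $m$ of the items occur in the formula. The algorithm is deterministic, runs in polynomial time, and allows arbitrary depth and arbitrary positive multipliers. Both bounds are optimal, even for randomized algorithms. The main difficulty lies in separating SUM from MAX, because a valuable item can hide the effect of the less valuable items queried with it. We show that this effect alone forces $\Omega(n\log n)$ queries, even to check a proposed formula whose multipliers are known to be correct.

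**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Economics, Theory

**Keywords:** preference elicitation, value queries, read-once formulas, cographs

## 1. INTRODUCTION

A buyer's value for one item usually depends on which other items she receives. A lens is of little use without a camera, and a second camera adds little to the first. An agent acting for her, or an auctioneer selling to her, must learn about these interactions. For unrestricted valuations, finding an efficient allocation takes exponential communication [12], so one looks for expressive classes of valuations that can be learned from few questions. The simplest question is a *value query*, which names a bundle and asks for its worth.

Zinkevich, Blum and Sandholm [14] proposed the class of *read-once formulas* over $\{\mathrm{SUM},\mathrm{MAX},\mathrm{ALL}\}$. Such a formula is a rooted tree whose leaves are distinct items. Leaf $x$ has a positive multiplier, or *weight*, $w_x$. It outputs $w_x$ when $x$ is in the bundle and 0 otherwise. SUM and MAX gates have their usual meanings. An ALL gate outputs the total of its inputs when every input is positive, and 0 otherwise. The main theorem of [14] is that these valuations can be elicited with $O(n^2)$ value queries. Its proof builds on the $O(n^2)$-query learner for monotone Boolean read-once formulas of Angluin, Hellerstein and Karpinski [3].

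Later work developed the connection between elicitation and query learning [5, 10] and found further classes with polynomial elicitation [13]. To our knowledge, the quadratic bound has remained the best for this class. Smaller bounds are known in related settings. Chakrabarty and Liao [6] learn a partition with $O(n)$ rank queries, which is the case of a SUM of MAX gates with unit weights. Chistikov [7] identifies Boolean read-once functions with a near-linear number of queries, using stronger oracles that report on the relevance of variables.

In this paper we determine the query complexity of the whole class. If $m$ of the $n$ items occur in the formula, then $O(m\log n)$ value queries suffice, and the elicitor need not know $m$. No algorithm can do better by more than a constant factor.

Most of the work concerns formulas with only SUM and MAX gates. Boolean learning says nothing about their structure, since every bundle containing a leaf has positive value. The algorithm of [14] queries every pair of items to see whether their values add. It is natural to try testing many pairs at once, as in learning a graph from edge-detecting queries [2], but there are two obstacles. First, the graph and its complement may both have quadratically many edges. Second, a value query does not detect edges. For example, $\mathrm{MAX}(10x,\mathrm{SUM}(y,z))$ and $\mathrm{MAX}(10x,y,z)$ agree on every bundle containing $x$. We call this effect *masking*.

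We handle the first obstacle by arranging the items in a binary tree, which reduces the problem to comparisons between cliques and independent sets of linear total size. We handle masking by querying batches of light items against narrow bands of heavy ones, and amortizing the cost over the scales of the weights. We also show that the cost of masking cannot be avoided: there is a formula of depth two that takes $\Omega(n\log n)$ queries merely to verify.

Throughout, $n\ge2$, answers are exact, and gates have at least two children. As in [14], we assume that formulas are *canonical*, meaning that a gate never has the same label as its parent. This is achieved by merging gates. Query bounds hold for arbitrary real weights. For rational answers, our algorithms run in time polynomial in $n$ and the length of the answers.

## 2. ELICITING READ-ONCE FORMULAS OVER {SUM, MAX}

We start with formulas that have no ALL gates.

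**THEOREM 1.** *A read-once formula $h$ over $\{\mathrm{SUM},\mathrm{MAX}\}$ whose leaves are $n$ given items can be recovered deterministically with $O(n\log n)$ value queries.*

Querying the singletons gives the weights. Write $w(D)=\sum_{x\in D}w_x$. Let $G$ be the graph in which two items are adjacent when their least common ancestor (LCA) is a SUM gate. By induction on the formula, $h(D)$ is the largest weight of a clique contained in $D$.

The graph $G$ is a cograph [8]: neither it nor its complement has an induced path on four vertices. It suffices to learn $G$. Indeed, as in [14, Lemma 1], the subtrees of a MAX root are the components of $G$, and the subtrees of a SUM root are the components of its complement.

### 2.1 Three tests

The *scale* $\mathrm{sc}(x)$ of an item is the largest number $2^i$, $i\in\mathbb Z$, that is at most $w_x$. Let $D$ be a set of items and let $x\notin D$.

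* **Test A.** If $D$ is a clique, one query decides whether $x$ has a non-neighbor in $D$. It has one exactly when $h(D\cup\{x\})<w(D)+w_x$.

* **Test B.** If $D$ is independent and its items have scale at most $\mathrm{sc}(x)$, two queries decide whether $x$ has a neighbor in $D$. Split $D$ into the items of smaller scale and those of equal scale. For either part $D'$, there is a neighbor in $D'$ exactly when $h(D'\cup\{x\})$ exceeds the largest weight in $D'\cup\{x\}$.

* **Test C.** If $w(D)\le w_x$, then $h(D\cup\{x\})-w_x$ is the value of $h$ on the neighbors of $x$ in $D$. So one query decides whether $x$ has a neighbor in $D$. If $D$ is a clique, it also gives the total weight of those neighbors.

We combine these tests with standard group testing [9]. Put
$$\psi_k(d)=d\bigl(1+\ln(k/d)\bigr),\qquad \psi_k(0)=0 .$$
For $0\le d\le k$, this function is nondecreasing in both arguments. It is concave in $d$, and hence subadditive in $d$. The log-sum inequality gives
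$$\sum_j\psi_{k_j}(d_j)\le\psi_{\sum_j k_j}\Bigl(\sum_j d_j\Bigr). \tag{1}$$

**LEMMA 1.** *Let $Y$ be an unknown subset of an ordered set of size $k\ge1$, and suppose we can test whether any given subset meets $Y$. We can find the first element of $Y$, or learn that $Y$ is empty, with $O(1+\log k)$ tests. We can list $Y$ with $O(1+\psi_k(|Y|))$ tests.*

PROOF. The first claim is binary search. For the second, recursively halve every set that tests positive. At depth $i\le\lceil\log_2k\rceil$ there are at most $\min(2^i,|Y|)$ positive sets. Summing over $i$ gives the bound. □

### 2.2 Reduction to cliques and independent sets

Insert the items into a binary tree in order of nondecreasing weight. A new item $x$ starts at the root. At a node holding $v$, it follows the edge labelled 1 if it is adjacent to $v$, and the edge labelled 0 otherwise. It is stored in the first empty position it reaches.

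The result is a *type tree*, a notion from model theory [11]. It is known that each branch of a type tree splits into a clique and an independent set [4, 11]. We use this fact to build the tree cheaply, however deep it is.

**LEMMA 2.** *The type tree can be built with $O(n\log n)$ queries.*

PROOF. Fix a position $z$, occupied or empty. The ancestors at which the path to $z$ takes a 1-edge form a clique, since each of them followed the 1-edges of those above it. Likewise, the other ancestors form an independent set. The new item $x$ reaches $z$ exactly when it is adjacent to all of the first set and none of the second. No stored item is heavier than $x$, so Tests A and B decide this in three queries.

Given two or more empty positions where $x$ might end up, some subtree contains between one third and two thirds of them. Testing the root of that subtree eliminates at least a third. Thus each insertion takes $O(\log n)$ queries. □

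It remains to learn the adjacencies between different branches. A family of sets is *laminar* if any two members are nested or disjoint.

**DEFINITION 1.** *Consider a laminar family of nonempty subsets of an ordered set $E$. The **head** of a member is its least element. For $e\in E$, let $\pi(e)$ be the greatest $v<e$ that is the head of a member containing $e$. If there is no such $v$, then $\pi(e)$ is undefined.*

**LEMMA 3.** *A member $M$ with head $v$ can be computed from $v$, $\pi$ and $M\cap\pi^{-1}(v)$.*

PROOF. Consider the elements $e>v$ in increasing order. If $\pi(e)$ is undefined or less than $v$, then $e\notin M$. If $\pi(e)=v$, the answer is given. Otherwise $p=\pi(e)>v$, and some member $M'$ with head $p$ contains $e$. Since $v\notin M'$, the set $M'$ is either contained in $M$ or disjoint from it. So $e\in M$ exactly when $p\in M$, which has already been decided. □

The next two lemmas deal with masking. They are proved in Appendices A and B.

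**LEMMA 4.** *Let $I$ be an independent set, let $X$ be a list of distinct items outside $I$, and let each $y\in I$ have a starting position $\sigma(y)$. With $O((|I|+|X|)\log n)$ queries we can find, for every $y\in I$, its first neighbor in $X$ at or after $\sigma(y)$, or learn that there is none.*

**LEMMA 5.** *Given a clique $C$ and a disjoint independent set $I$, we can find all edges between them with $O((|C|+|I|)\log n)$ queries.*

**Proof (of Theorem 1):** Build the type tree. For $b\in\{0,1\}$, the *$b$-run* of a subtree is the sequence of items met by starting at its root and following $b$-edges. A 0-run is independent, and a 1-run is a clique. We give a recursive procedure that takes a bit $b$ and a subtree with item set $V$, and learns the graph induced on $V$.

Suppose first that $b=0$. Let $E$ be the 0-run, ordered from the root down. For $v\in E$, let $V_v$ be the items in the subtree below the 1-edge of $v$, and let $J_v$ be the 1-run of that subtree. Both may be empty. For $x\in V\setminus E$, let $M_x$ be the set of neighbors of $x$ in $E$. If $x\in V_v$, then the least element of $M_x$ is $v$. For distinct $x,x'\in V\setminus E$ we have two facts.

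1. *If $x,x'$ are adjacent, then $M_x$ and $M_{x'}$ are nested.* Otherwise take $e\in M_x\setminus M_{x'}$ and $e'\in M_{x'}\setminus M_x$. Then $e,x,x',e'$ is an induced path.

2. *If $x,x'$ are not adjacent, then $M_x$ and $M_{x'}$ are equal or disjoint.* Otherwise, by symmetry, take $e\in M_x\setminus M_{x'}$ and $e'\in M_x\cap M_{x'}$. Then $e,x,e',x'$ is an induced path.

So the sets $M_x$ form a laminar family. An item $x\in V_v\setminus J_v$ leaves the run $J_v$ by a 0-edge, and therefore has a known non-neighbor $x'\in J_v$. Both $M_x$ and $M_{x'}$ contain $v$, so they are equal. It is thus enough to find $M_x$ for $x$ in $J=\bigcup_vJ_v$.

For this family, $\pi(e)$ is the greatest $v<e$ such that $e$ has a neighbor in $J_v$. Concatenate the runs $J_v$ in decreasing order of $v$, and let $\sigma(e)$ be the position just after all runs with $v\ge e$. Lemma 4 then gives $\pi$. Next, for each $v$, apply Lemma 5 to the clique $J_v$ and the independent set $\pi^{-1}(v)$. Lemma 3 now gives every $M_x$. The sets $\pi^{-1}(v)$ are disjoint, so all of this takes $O((|E|+|J|)\log n)$ queries.

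If $x\in V_v$ and $x'\in V_{v'}$ with $v\ne v'$, then $M_x\neq M_{x'}$. By the two facts, $x$ and $x'$ are adjacent exactly when these sets intersect. Only the edges inside each $V_v$ remain unknown. We learn them by a recursive call with $b=1$ on each nonempty $V_v$.

When $b=1$, apply the same reasoning to the complement of $G$. Now $E$ is a clique, each $J_v$ is independent, and $M_x$ is the set of non-neighbors of $x$ in $E$. Lemma 5 still applies to $\pi^{-1}(v)$ and $J_v$, and the recursive calls use $b=0$. Only the computation of $\pi$ changes. Go through the runs in decreasing order of $v$. For each $x\in J_v$, use Test A to list its non-neighbors among the elements $e>v$ for which $\pi(e)$ has not been set, and set $\pi(e)=v$ for them. This takes $O(|J|+|E|\log n)$ queries.

Start with the whole tree and $b=0$. Each item belongs to $E$ in exactly one call and to $J$ in at most one. The total is therefore $O(n\log n)$. □

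## 3. ELICITING READ-ONCE FORMULAS OVER {SUM, MAX, ALL}

We can now state the main result.

**THEOREM 2.** *Let $f$ be a read-once formula over $\{\mathrm{SUM},\mathrm{MAX},\mathrm{ALL}\}$ in which $m\ge1$ of the $n$ items occur. A deterministic polynomial-time algorithm, given only $n$, finds an equivalent formula with positive weights using $O(m\log n)$ value queries.*

We follow the three stages of [14]. We first learn which bundles have positive value, then separate SUM from MAX, and finally fit the weights.

**DEFINITION 2** ([14]). *The **Boolean image** of $f$ is the formula $g$ obtained by replacing ALL with AND, replacing SUM and MAX with OR, and merging adjacent OR gates.*

The formula $g$ is canonical, and $g(S)=1$ exactly when $f(S)>0$. So a value query to $f$ answers a membership query to $g$. The learner of [3] would exceed our budget, and we use the following subroutine in its place.

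**LEMMA 6.** *The tree of $g$ can be recovered with $O(m\log n)$ membership queries.*

The proof is in Appendix C.

Each OR gate of $g$ stands for a tree of SUM and MAX gates in $f$. The construction of [14, Lemma 2] gives access to that tree up to an unknown additive constant. Theorem 1 needs actual values, so we must also determine the constant.

**LEMMA 7.** *Given $g$ and an OR gate $v$ with $k$ children, the corresponding tree of SUM and MAX gates can be recovered with $O(k\log k)$ queries.*

PROOF. Let $u$ be the top of this tree in $f$, and let $u_1,\dots,u_k$ be its inputs. Let $S_i$ be the items below $u_i$, which can be read from $g$. View the tree as a formula $h$ on items $1,\dots,k$ with weights $w_i=u_i(S_i)>0$.

Let $R$ be the set of leaves of $g$ whose LCA with $v$ is an AND gate. For nonempty $A\subseteq\{1,\dots,k\}$, put
$$F(A)=f\Bigl(R\cup\bigcup_{i\in A}S_i\Bigr).$$
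At an ALL gate above $u$, the children off the path to $u$ receive all their items, so they output positive constants. At any other gate above $u$, those children receive no items. Hence $F(A)=h(A)+c$ for a constant $c$.

Query the singletons and renumber so that $w_1\le\dots\le w_k$. Then query every prefix $\{1,\dots,j\}$. If $\{1,\dots,j-1\}$ is independent in the graph of $h$, then $j$ has a neighbor in it exactly when $F(\{1,\dots,j\})>F(\{j\})$. So if this inequality never holds, $h$ is a single MAX gate and we are done.

Otherwise take the first $j$ for which it holds. By querying pairs, find $i<j$ with $F(\{i,j\})>F(\{j\})$. The items $i$ and $j$ are adjacent, so
$$c=F(\{i\})+F(\{j\})-F(\{i,j\}).$$
This has taken $O(k)$ queries. We can now simulate queries to $h$ and apply Theorem 1. □

A linear number of queries is known to suffice for the weights [14, Lemma 5]. That procedure permits negative leaf values under an extended interpretation of the gates. The following variant keeps the output in the original class.

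**LEMMA 8.** *Given the labelled tree of $f$, positive weights that define the same valuation can be found with at most $m$ queries.*

The proof is in Appendix D.

**Proof (of Theorem 2):** Recover $g$ by Lemma 6, and expand each OR gate by Lemma 7. The gates have fewer than $2m$ children in total, so the expansions cost $O(m\log m)$ queries. Finish with Lemma 8. The computation consists of sorting, searching, elementary graph and matrix operations, and one linear program, so it takes polynomial time. □

## 4. LOWER BOUNDS

A counting argument, of the kind used for hidden matchings [1], shows that Theorem 2 is optimal for all $m\geq 2$.

**THEOREM 3.** *Let $2\le m\le n$. A randomized algorithm that elicits every formula with at most $m$ leaves, with probability at least $2/3$, needs $\Omega(m\log n)$ queries. This holds even over $\{\mathrm{SUM},\mathrm{MAX}\}$ with unit weights.*

PROOF. Let $k=\lfloor m/2\rfloor$ and fix items $a_1,\dots,a_k$. Each choice of distinct further items $b_1,\dots,b_k$ gives a different valuation $\mathrm{MAX}_i\,\mathrm{SUM}(a_i,b_i)$. The number of choices is $k!\binom{n-k}{k}\ge(n/6)^k$. All answers lie in $\{0,1,2\}$. Once its random bits are fixed, an algorithm making $q$ queries is therefore correct on at most $3^q$ of these valuations. Hence $3^q\ge\frac23(n/6)^k$. □

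The next bound comes from masking. It applies even when the elicitor already has the right formula and only wants to confirm it. Let $H_k=\sum_{j=1}^k1/j$.

**THEOREM 4.** *For $n=2k\ge4$, there is a read-once formula $f_0$ over $\{\mathrm{SUM},\mathrm{MAX}\}$ with the following property. Suppose the target is promised to be a read-once formula over these gates with the same items and weights. Deciding whether it is equivalent to $f_0$, with error probability at most $1/3$, takes at least $kH_k/3=\Omega(n\log n)$ queries.*

PROOF. Take items $a_1,\dots,a_k$ of weight 1, and items $y_1,\dots,y_k$ where $y_j$ has weight $j$. Let
$$f_0=\mathrm{MAX}\bigl(\mathrm{SUM}(a_1,\dots,a_k),\,y_1,\,2y_2,\dots,ky_k\bigr).$$
Define $f_{ij}$ by replacing the SUM gate and the leaf $y_j$ with the single subformula
$$\mathrm{SUM}\bigl(a_i,\ \mathrm{MAX}(jy_j,\ \mathrm{SUM}_{l\ne i}\,a_l)\bigr).$$
Then $f_{ij}(S)=\max(f_0(S),j+1)$ if $a_i,y_j\in S$, and $f_{ij}(S)=f_0(S)$ otherwise. In particular, the two valuations differ on $\{a_i,y_j\}$.

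If $S$ distinguishes $f_{ij}$ from $f_0$, then $a_i,y_j\in S$ and $f_0(S)\le j$. So $j$ is the largest index with $y_j\in S$, and $S$ contains at most $j$ of the items $a_l$. A given query thus works for only one $j$, and for at most $j$ values of $i$.

Draw $(i,j)$ with probability $1/(kjH_k)$. Each fixed query distinguishes $f_{ij}$ from $f_0$ with probability at most $1/(kH_k)$. For an algorithm making $q$ queries, the runs on $f_0$ and $f_{ij}$ with the same random bits therefore differ with probability at most $q/(kH_k)$. This must be at least $1/3$. □

## 5. CONCLUSIONS AND FUTURE WORK

Eliciting read-once preferences over SUM, MAX and ALL takes $\Theta(n\log n)$ value queries. In the worst case, learning such a valuation from scratch costs only a constant factor more than checking one.

Our algorithm relies on exact answers. It would be useful to obtain a near-linear bound for the approximately read-once preferences of [14]. We have also not treated the more general gates of that paper. A natural next case is the gate that adds its $k$ largest inputs, for which the values of pairs no longer determine the formula.

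# APPENDIX

## A. FINDING FIRST NEIGHBORS

This appendix and the next use the following terms. Relative to a scale $t$, an item $x$ is

* *large* if $\mathrm{sc}(x)\ge t$;
* *near* if $t/(2n)\le\mathrm{sc}(x)<t$;
* *tiny* if $\mathrm{sc}(x)<t/(2n)$.

Let $L=1+\log_2n$. The items near a given scale have at most $L$ different scales, and each item is near at most $L$ scales. A near item weighs less than $t$. The tiny items together weigh less than $t$.

**Proof (of Lemma 4):** Call a neighbor of $y$ *eligible* if its position in $X$ is at least $\sigma(y)$. For each $y$ we find the first eligible neighbor that is large relative to $\mathrm{sc}(y)$, and the first that is not. We return the earlier of the two.

*Large neighbors.* Go through $X$ in order. At item $x$, consider those $y$ that have no answer yet, have $\mathrm{sc}(y)\le\mathrm{sc}(x)$, and have $\sigma(y)$ at or before the position of $x$. List the neighbors of $x$ among them by Test B. Each $y$ is listed at most once, so the cost is $O(|X|+|I|\log n)$.

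For the other neighbors, we treat separately each nonempty set $I_t=\{y\in I:\mathrm{sc}(y)=t\}$.

*Batches and bands.* For each scale $s$ with $t/(2n)\le s<t$, let $X_s$ be the sublist of items of scale $s$. Cut it into consecutive *batches* of $t/(2s)$ items, the last possibly shorter. Each batch weighs less than $t$. Its *span* is the interval of positions in $X$ from its first item to its last. For the same $s$, divide $I_t$ into $t/s$ *bands* according to the weight intervals $[t+is,\,t+(i+1)s)$.

Let $D$ be a batch of $X_s$, and let $R$ be a nonempty subset of one of these bands. If no edge joins $D$ and $R$, then $h(D\cup R)=\max_{y\in R}w_y$. If there is an edge, then $h(D\cup R)\ge s+\min_{y\in R}w_y>\max_{y\in R}w_y$. So one query decides whether some item of $R$ has a neighbor in $D$.

*Marking.* Process the batches of all the near scales together, in order of their last positions. For a batch $D$, go through the nonempty bands for its scale. In each band, consider the unmarked $y$ with $\sigma(y)$ at or before the start of $D$, and list those that have a neighbor in $D$. Mark them, and set $\tau(y)$ to the last position of $D$. If $y$ is never marked, set $\tau(y)=\infty$.

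The cost is $O(\log n)$ per marked item, plus $O(1)$ per pair of a batch and a nonempty band. For given $s$ and $t$, the number of such pairs is at most
$$\Bigl(\frac{2s|X_s|}{t}+1\Bigr)\min\Bigl(\frac ts,\,|I_t|\Bigr)\le2|X_s|+|I_t|.$$
The sum over all $s$ and $t$ is at most $L(2|X|+|I|)$.

*Individual searches.* Suppose that $y\in I_t$ has an eligible near neighbor. The first one lies at a position in $[\sigma(y),\tau(y)]$. The span of its batch must contain $\sigma(y)$ or $\tau(y)$. Otherwise that span would lie strictly between them, and $y$ would have been marked earlier.

At most $2L$ batches have a span containing one of these two positions. Take their items together with the tiny items of $X$, and discard those before $\sigma(y)$. The resulting sublist weighs less than $(2L+1)t$, and each of its items weighs less than $t$. Cut it greedily into $O(L)$ consecutive groups of weight at most $t$. Apply Test C to $y$ and each group, and use binary search in the first positive group. This finds the first eligible near or tiny neighbor of $y$, if there is one, in $O(\log n)$ queries. □

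## B. COMPARING A CLIQUE WITH AN INDEPENDENT SET

Given a clique and a disjoint independent set, write $M_y$ for the set of non-neighbors in the clique of an item $y$ of the independent set. These sets form a chain under inclusion. Indeed, if $a\in M_y\setminus M_z$ and $a'\in M_z\setminus M_y$, then $y,a',a,z$ is an induced path.

It is enough to find the numbers $w(M_y)$. Sorting them orders the chain. We can then take the sets in increasing order and list the new elements of each by Test A.

We first handle an independent set of a single scale. The bound depends on how finely the clique is divided, which will let us sum it over the scales.

**LEMMA 9.** *Let $K$ be a clique of $k\ge1$ items, and let $J$ be a disjoint independent set whose items have scale $t$. Group the items of $K$ into classes according to their neighbors in $J$, and let the class sizes be $d_1,\dots,d_q$. All edges between $K$ and $J$ can be found with*
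$$O\Bigl(|J|\log n+\sum_i\psi_k(d_i)\Bigr)$$
*queries.*

PROOF. The final listing step meets this bound, since each nonempty set of new elements is a class. To find the numbers $w(M_y)$, divide $[t,2t)$ into eight half-open intervals of length $t/8$. We treat the items of $J$ in each interval separately, which costs a constant factor.

*An estimate.* For nonempty $R\subseteq J$, let $M_R$ be the smallest of the sets $M_y$ with $y\in R$. Let $\alpha\geq t$ and $\alpha+\delta$ be the least and greatest weights in $R$. For $D\subseteq K$,
$$h(D\cup R)=w(D)+\max\Bigl(0,\ \max_{y\in R}\bigl(w_y-w(D\cap M_y)\bigr)\Bigr). \tag{2}$$
So one query gives the quantity
$$\mathrm{est}(D,R)=\alpha+w(D)-h(D\cup R)=\min\Bigl(\alpha,\ \min_{y\in R}\bigl(w(D\cap M_y)-(w_y-\alpha)\bigr)\Bigr).$$
It is nondecreasing in $D$, and it satisfies
$$\min\bigl(t,\ w(D\cap M_R)-\delta\bigr)\le\mathrm{est}(D,R)\le w(D\cap M_R). \tag{3}$$
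In particular:

$(*)$ *If every item of $D$ weighs more than $\delta$, then $D$ meets $M_R$ exactly when $\mathrm{est}(D,R)>0$.*

*Rounds.* Let $J'$ be the items of the current weight interval for which $w(M_y)$ is still unknown. We maintain a set $U\subseteq K$, initially $K$, such that $K\setminus U\subseteq M_y$ for all $y\in J'$. While $J'$ is nonempty, we perform a round. It finds $M=M_{J'}\cap U$ and determines $w(M_y)$ for at least one $y\in J'$. Put $\mu=|M|$. A round has four steps.

1. Among the items of $U$ heavier than $t/8$, list those in $M$, using $(*)$ with $R=J'$. This takes $O(1+\psi_k(\mu))$ queries.

2. Sort the other items of $U$ by nonincreasing weight. Repeatedly cut off the shortest prefix $D$ with $\mathrm{est}(D,J')\ge t/8$. This gives segments $D_1,\dots,D_p$, and a possibly empty remainder $D_{p+1}$ whose estimate is below $t/8$. By (3), an estimate below $t/8$ implies $w(D\cap M)<t/4$. Applying this to the remainder, and to each segment without its last item, we get
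$$t/8\le w(D_j\cap M)<3t/8\quad(j\le p),\qquad w(D_{p+1}\cap M)<t/4. \tag{4}$$
Here the lower bound comes from the right side of (3). Doubling followed by binary search finds each segment in $O(1+\log|D_j|)$ queries. Recognizing the remainder takes $O(\log n)$.

3. For each $j<p$, find $D_j\cap M$ as follows. Write $\mu_j=|D_j\cap M|$, and let $s$ be the least weight in $D_j$. The items of $D_{j+1}$ weigh at most $s$, so (4) gives $\mu_{j+1}\ge t/(8s)$. Split $J'$ by weight into at most $\lceil t/(4s)\rceil\le2\mu_{j+1}$ nonempty groups, each with $\delta\le s/2$. Query every group, and choose a group $R$ minimizing $\mathrm{est}(D_j,R)$.

   We claim that $D_j\cap M_R=D_j\cap M$. Let $\omega=w(D_j\cap M)$, which is less than $t$. A group containing an item $y$ with $M_y=M_{J'}$ has estimate at most $\omega$. If a group $R'$ has $D_j\cap M_{R'}\ne D_j\cap M$, then $D_j\cap M_{R'}$ is a proper superset of $D_j\cap M$ and weighs at least $\omega+s$. Its estimate is then at least $\min(t,\omega+s/2)>\omega$. This proves the claim.

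   Now list $D_j\cap M$ using $(*)$ with this $R$. The cost for this $j$ is $O(\mu_{j+1}+\psi_{|D_j|}(\mu_j))$.

4. Let $U'$ be $U$ without the elements of $M$ found so far. The elements not yet found lie in the remainder or in the last segment, so $w(M\cap U')<5t/8$ by (4).

   Call $y\in J'$ *exposed* if $w(M_y\cap U')<w_y$. By (2), a set $R\subseteq J'$ contains an exposed item exactly when $h(U'\cup R)>w(U')$. List the exposed items, at $O(\log n)$ queries each. For each of them, querying $U'\cup\{y\}$ gives $w(M_y\cap U')$ by (2). This determines $w(M_y)$, because $K\setminus U'\subseteq M_y$.

   Any $y\in J'$ with $M_y=M_{J'}$ is exposed. So an exposed item with least $w(M_y)$ has $M_y=M_{J'}$. Use Test A with that item to list the rest of $M$, in $O(1+\psi_k(\mu))$ queries. Finally, delete $M$ from $U$ and the exposed items from $J'$.

*Cost.* For $j\le p$ we have $\mu_j\ge1$, so $1+\ln|D_j|\le\psi_{|D_j|}(\mu_j)$. By (1), Steps 2 and 3 together take $O(\psi_k(\mu)+\log n)$ queries. A round that exposes $r\ge1$ items therefore costs $O(\psi_k(\mu)+r\log n)$.

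After a round, $K\setminus U$ is one of the sets $M_y$. Hence the sets $M$ of different rounds are disjoint, and each is a union of classes. By subadditivity, the terms $\psi_k(\mu)$ sum to at most $\sum_i\psi_k(d_i)$. □

**Proof (of Lemma 5):** We find $w(M_y)$ for every $y\in I$ by treating in turn the items of $C$ that are large, near and tiny relative to $\mathrm{sc}(y)$.

*Large items.* Define a directed graph on $C\cup I$ with one arc for each pair $a\in C$, $y\in I$ satisfying $\mathrm{sc}(a)\ge\mathrm{sc}(y)$. The arc is $y\to a$ if $a\in M_y$, and $a\to y$ otherwise. A path $y\to a\to z$ implies $M_z\subsetneq M_y$, so this graph is acyclic.

We can find an unvisited out-neighbor of a vertex, or learn that there is none, in $O(\log n)$ queries. For a vertex of $I$ we use Test A, and for a vertex of $C$ we use Test B. A complete depth-first search needs at most $2(|C|+|I|)$ of these operations, and it yields a topological order. That order gives the direction of every arc, and hence the adjacency of all these pairs.

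*Near items.* Process the scales $t$ occurring in $I$ in increasing order. Let $C_t$ be the items of $C$ near $t$. Relative to any smaller scale, these items are large or near. So we already know their adjacency to every $z\in I$ of scale less than $t$. Group $C_t$ into classes according to these adjacencies. Because the sets $M_z$ form a chain, we can order the classes as $K_1,\dots,K_q$ so that each union $K_1\cup\dots\cup K_i$ with $1\le i<q$ equals $M_z\cap C_t$ for some such $z$.

For each $y$ of scale $t$, use Test A and binary search to find the last class $K_i$ that meets $M_y$. If there is none, $y$ is adjacent to all of $C_t$. Otherwise the chain property shows that $M_y$ contains all the earlier classes. Only $M_y\cap K_i$ is then unknown, and we assign $y$ to $K_i$. Apply Lemma 9 to each class and the items assigned to it.

To bound the cost, use the potential $\Phi=\sum_i|K_i|\ln|K_i|$. When a class of size $k$ is refined into classes of sizes $d_j$,
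$$\sum_j\psi_k(d_j)=k+\Bigl(k\ln k-\sum_jd_j\ln d_j\Bigr),$$
and the expression in parentheses is the decrease in $\Phi$. Over all classes and scales, the terms $k$ sum to at most $\sum_t|C_t|\le L|C|$.

The partition for the next scale is obtained from the refined partition by removing the items that become tiny and adding those that become near. A removal does not increase $\Phi$. An addition increases it by at most $1+\ln n$, and each item is added at most once. Since $\Phi$ starts at zero and is never negative, its total decrease is at most $|C|(1+\ln n)$. The near items therefore cost $O((|C|+|I|)\log n)$ queries in all.

*Tiny items.* For each $y$, the tiny items of $C$ form a clique of weight less than $w_y$. One use of Test C gives their contribution to $w(M_y)$.

We now know every $w(M_y)$. Listing the sets in increasing order takes another $O(|I|+|C|\log n)$ queries. □

## C. LEARNING THE BOOLEAN IMAGE

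Like the algorithm of [3], this subroutine works with minterms and maxterms. A *minterm* is a minimal set of variables that forces the value 1 when they are all set to 1. A *maxterm* is defined in the same way with 0.

We use the standard method for finding a minimal set $Y$ that satisfies a monotone predicate, given a list that satisfies it. Start with $Y$ empty. While $Y$ fails the predicate, find by binary search the shortest prefix of the list whose union with $Y$ satisfies it. Move the last element of that prefix into $Y$, and keep only the part of the list before it. The final set is minimal, because removing any element leaves a subset of a set that failed. The cost is $O(1+|Y|\log n)$ evaluations.

**Proof (of Lemma 6):** First find a minterm $P$ of $g$. We describe a recursive procedure that recovers a canonical formula from one of its minterms. Exchanging 0 with 1 and AND with OR gives a dual procedure that starts from a maxterm.

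Consider the gates that have a variable of $P$ below them. At such an AND gate, every child meets $P$. At such an OR gate $u$, exactly one child does. For these OR gates, let $P_u$ be the part of $P$ below $u$. Let $g_u$ be the OR of the other children of $u$, or the other child itself if there is only one. The leaves of the formulas $g_u$ partition the leaves of $g$ outside $P$. By distributivity,
$$g=\bigwedge_{p\in P}\Bigl(p\vee\bigvee_{u:\,p\in P_u}g_u\Bigr). \tag{5}$$

The sets $P_u$ form a laminar family. They are distinct, because an AND gate with at least two children separates any two nested OR gates.

The set $P$ and the pairs $(P_u,g_u)$ determine the tree of $g$. The child of $u$ that meets $P$ is a leaf if $|P_u|=1$. Otherwise it is an AND gate. Its children are the gates $u'$ whose sets $P_{u'}$ are maximal among those properly contained in $P_u$, together with the variables of $P_u$ in none of those sets. The root is the gate $u$ with $P_u=P$ if there is one, and is otherwise obtained from $P$ by the same rule. We find the pairs $(P_u,g_u)$ in three steps.

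1. *Find a maxterm of each $g_u$.* Order $P$ arbitrarily, and construct a set $Q_p$ for each $p\in P$ in turn. Fix $p$ and all the earlier sets $Q_{p'}$ to 0, and fix the rest of $P$ to 1. Let $Q_p$ be a minimal set of further variables that makes $g$ zero when they are set to 0 and all remaining variables are 1.

   By (5), the restricted function is the OR of the $g_u$ with $p\in P_u$. By induction, those for which the head of $P_u$ precedes $p$ are already zero, and the others have no fixed variables. So $Q_p$ is the union of one maxterm $T_u$ of each $g_u$ for which $P_u$ has head $p$.

   Let $Q=\bigcup_pQ_p$, and write $P(q)=P_u$ for $q\in T_u$.

2. *Find the sets $P(q)$.* Say that $B\subseteq Q$ *covers* $A\subseteq P$ if $A\subseteq\bigcup_{q\in B}P(q)$. Set $A$ and $Q\setminus B$ to 0 and everything else to 1. By minimality of $T_u$, we have $g_u=1$ exactly when $B$ meets $T_u$. So by (5), this one query decides whether $B$ covers $A$.

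   For the family $\{P_u\}$, the element $\pi(e)$ is the greatest $v<e$ such that $Q_v$ covers $\{e\}$. Find it for every $e\in P$ by binary search over unions of the sets $Q_v$.

   For each $v\in P$, start with $A=\pi^{-1}(v)$ and $B=Q_v$. The sets $P(q)$ with $q\in B$ all contain $v$, so they form a chain. Repeat the following while $A$ and $B$ are both nonempty.

   * If $B$ covers $A$, then some $q\in B$ covers $A$ alone, and a subset of $B$ covers $A$ exactly when it contains such a $q$. Find one by binary search, record that $A\subseteq P(q)$, and delete $q$ from $B$.
   * Otherwise, find by binary search an $e\in A$ that $B$ does not cover. Record that $e\notin P(q)$ for all $q\in B$, and delete $e$ from $A$.

   Each pair $(e,q)$ is decided when the first of its two members is deleted. So we learn $P(q)\cap\pi^{-1}(v)$ for every $q\in Q_v$, and Lemma 3 gives $P(q)$. Grouping $Q$ by these sets gives every $P_u$ and $T_u$.

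3. *Recurse.* For each $u$, choose $p\in P_u$. Fix $p$ and $Q\setminus T_u$ to 0, and the rest of $P$ to 1. By (5), the function of the remaining variables is $g_u$. Recover it by the dual procedure, starting from $T_u$.

Apart from its recursive calls, the procedure makes $O((|P|+|Q|)\log n)$ queries. The sets $P$ and $Q$ contain only leaves of $g$. Each leaf belongs to the starting term of exactly one call and to the set $Q$ of at most one. The total is $O(m\log n)$. □

## D. FINDING POSITIVE WEIGHTS

**Proof (of Lemma 8):** Define the *selections* of a node recursively.

* The only selection of a leaf $x$ is $\{x\}$.
* A selection of a MAX gate is a selection of one child.
* A selection of an ALL gate is a union of one selection from every child.
* A selection of a SUM gate is a union of one selection from each member of a nonempty set of children.

For any positive weights, induction shows that the value of a node on $S$ is the largest weight of one of its selections contained in $S$, or 0 if there is none. In particular, $f(B)=w(B)$ for every selection $B$ of the root. Moreover, two positive weight vectors define the same valuation if they give the same weight to every such $B$. By linearity, it suffices that they agree on a set of root selections whose indicator vectors span those of all root selections.

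We can find such a basis without queries. For any real vector $z$, a selection maximizing $z(B)=\sum_{x\in B}z_x$ can be computed from the leaves up. At a MAX gate take the best child, and at an ALL gate take every child. At a SUM gate take the children with positive optimum, or the best single child if there are none.

Given the selections found so far, run this computation on $z$ and $-z$ for each $z$ in a basis of the orthogonal complement of their span. This either produces a selection outside the span or proves that there is none. The process ends with at most $m$ selections $B_1,\dots,B_r$.

Query these bundles. Then solve the linear program that maximizes $\varepsilon$ subject to $\varepsilon\le1$, to $w'_x\ge\varepsilon$ for every leaf $x$, and to $w'(B_i)=f(B_i)$ for every $i$. The true weights show that the optimum is positive. An optimal $w'$ is therefore positive and defines the same valuation as $f$. □
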